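# Open mapping and closed range theorems under asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** AM-regularity is the constraint qualification which turns asymptotically stationary points into Mordukhovich-stationary ones. We show that it also governs the response of the feasible set to perturbations. For constraints $G(x)\in K$ with $G$ continuously differentiable and $K$ closed and convex, AM-regularity of the nearby feasible points forces the feasibility mapping to be open relative to its local image, even if no error bound holds. For arbitrary semialgebraic or definable feasibility mappings, it leaves only finitely many possible limits of the perturbed feasible sets. In this setting, we also prove a closed range theorem: a mapping is metrically subregular around a point if and only if its least-norm coderivative multipliers are uniformly bounded, and this holds if and only if its inverse has the Aubin property piecewise. The three associated moduli coincide.

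## 1 Introduction

Many algorithms for constrained optimization produce points which are stationary only in an asymptotic sense. In nonlinear programming, the gap to ordinary stationarity is closed by the cone-continuity property [3]. Mehlitz [18] extended this condition to set-valued constraints under the name *AM-regularity*, and it has since been used in convergence analysis and variational calculus, see e.g. [5, 14]. In these applications, it serves to pass to the limit in a multiplier rule. Here, we ask what it says about the constraint system itself.

Consider the family of programs

$$f(x)\to\min,\qquad y\in\Phi(x),\tag{P$(y)$}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuous and $\Phi\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. We write $S(y):=\Phi^{-1}(y)$ and assume that $M:=S(0)$ is nonempty.

In [18], AM-regularity is derived from metric regularity and from polyhedrality of $\Phi$, and it is shown to be independent of metric subregularity. Each of these three properties controls the behavior of $S$, whereas the definition of AM-regularity involves only the range of the coderivative. Smooth equations suggest that it should control $S$ as well. For them, AM-regularity means that the Jacobian has locally constant rank, so the rank theorem applies. We establish three counterparts of the rank theorem for set-valued mappings.

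1. **An open mapping theorem** (Theorem 3.3). Let $\Phi(x)=G(x)-K$ with $G$ of class $C^1$ and $K$ closed and convex. If the feasible points are AM-regular, then every limit of sets $S(y_k)$ with $y_k\to0$ is a union of connected components of $M$. Locally, $\Phi$ is open relative to its image.

2. **A finiteness theorem** (Theorems 4.1 and 4.2). Let $\Phi$ be definable in an o-minimal structure, with no convexity or smoothness assumed. If the feasible points are AM-regular, then there are only finitely many such limits. AM-regularity on a neighborhood in the graph makes $S$ piecewise uniformly continuous, and piecewise Hölder continuous in the semialgebraic case.

3. **A closed range theorem** (Theorem 4.4). For definable $\Phi$, we have
$$\limsup_{(x,y)\to(\bar x,\bar y)}\operatorname{subreg}\Phi(x,y)=\limsup_{(x,y)\to(\bar x,\bar y)}\ \sup_{\substack{x^*\in\operatorname{rge}D^*\Phi(x,y)\\ \|x^*\|\le1}}\min\{\|\lambda\|\mid x^*\in D^*\Phi(x,y)(\lambda)\},\tag{1.1}$$
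with limits taken in the graph. This number is also the infimal constant with which $S$ has the Aubin property piecewise.

The Mordukhovich criterion computes the modulus of metric regularity from the *largest* multipliers [23, Theorem 9.43]. Formula (1.1) says that the *smallest* multipliers determine metric subregularity around the point. The name of the theorem comes from linear operators between Hilbert spaces, for which finiteness of either side means that the range is closed.

Let us place these results in the literature. Stability of feasible sets is classical under Robinson's constraint qualification [21]. It has also been studied under constant-rank-type conditions [13, 19], in [19] together with convexity or inner semicontinuity assumptions. These conditions, like those in [1, 2], imply an error bound. The hypothesis of Theorem 3.3 does not, and our proof is topological.

Metric subregularity around a point was defined by Gfrerer and Outrata [11, Definition 2.8], who characterized its strong version, where solutions are isolated. The usual coderivative conditions for subregularity of nonconvex mappings are sufficient but not necessary, see [15]. Exact descriptions through bounded multipliers are known for convex and subsmooth graphs [24, 25]; for Hoffman constants, see [20]. Definable mappings are generically continuous [7], but this gives no control near the exceptional parameters, which are the ones of interest here. Finally, Theorem 4.1 is a variational analogue of the principle from singularity theory that Thom's condition $a_f$ excludes blowing-up, cf. [12]. To the best of our knowledge, the three results above are new.

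Section 2 collects the required tools. Section 3 treats smooth constraints with a convex right-hand side, and Section 4 treats definable mappings. In Section 5, we apply the results to the stability of minimizers and to intersections of nonconvex sets. Section 6 contains concluding remarks.

## 2 Notation and preliminaries

### 2.1 Basic notation

Norms are Euclidean, $\mathbb B_r(x)$ is the closed ball of radius $r$ around $x$, and $\mathbb B:=\mathbb B_1(0)$. We write $\operatorname{dist}(x,A)$ for the distance to $A$, which is $\infty$ if $A$ is empty. The set of nearest points is $\Pi(x,A)$, and the polar cone is $A^\circ$.

For a locally closed set $A$, we denote the tangent, regular normal, and limiting normal cones by $\mathcal T_A$, $\widehat{\mathcal N}_A$, and $\mathcal N_A$. Limiting normals are limits of proximal normals, and $\mathcal N_A(x)^\circ\subset\mathcal T_A(x)$ holds [23, 6.18, 6.26, 6.28]. A local minimizer $x$ of a locally Lipschitz function $h$ on $A$ satisfies Fermat's rule $0\in\partial h(x)+\mathcal N_A(x)$, where $\partial$ is the limiting subdifferential.

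### 2.2 Properties of set-valued mappings

Fix $(\bar x,\bar y)\in\operatorname{gph}\Phi$. The modulus $\operatorname{subreg}\Phi(\bar x,\bar y)$ is the infimum of all $\kappa>0$ such that

$$\operatorname{dist}(x,S(\bar y))\le\kappa\operatorname{dist}(\bar y,\Phi(x))$$

holds for $x$ near $\bar x$. The mapping is *metrically subregular at* $(\bar x,\bar y)$ if this modulus is finite. It is *metrically subregular around* $(\bar x,\bar y)$ if the modulus is bounded on a neighborhood in the graph. Upper limits always include the reference point.

The coderivative, its range, and the outer limit of this range are

$$D^*\Phi(x,y)(\lambda):=\{x^*\mid(x^*,-\lambda)\in\mathcal N_{\operatorname{gph}\Phi}(x,y)\},$$

$$\mathcal M(x,y):=\bigcup_{\lambda\in\mathbb R^m}D^*\Phi(x,y)(\lambda),\qquad \mathcal M^\sharp(\bar x,\bar y):=\limsup_{(x,y)\to(\bar x,\bar y)}\mathcal M(x,y).$$

The mapping $\mathcal M^\sharp$ is cone-valued and has a closed graph. Following [18, Definition 3.8, Remark 3.17], we call $\Phi$ *AM-regular* at $(\bar x,\bar y)$ if $\mathcal M^\sharp(\bar x,\bar y)=\mathcal M(\bar x,\bar y)$. A point $\bar x\in M$ is AM-regular if this holds at $(\bar x,0)$.

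### 2.3 Definable sets

The word *definable* refers to a fixed o-minimal structure on the real field. Semialgebraic sets are the main example. We use monotonicity, definable choice, curve selection, cell decomposition, and triangulation as presented in [8]. If $\Phi$ is definable, so is $\mathcal M$. We also need the following four facts.

**(D1)** Let $w\colon(0,\tau)\to\mathbb R^m\setminus\{0\}$ be definable with $w(t)\to0$ as $t\downarrow0$. Then $w/\|w\|$ and $w'/\|w'\|$ have the same limit. Hence, the length of $w$ on $(0,t]$ is $(1+o(1))\|w(t)\|$. To see this, parametrize by $\|w\|$ and use monotonicity and the mean value theorem.

**(D2)** If $A$ is closed and definable and $\gamma$ is a definable curve in $A$, then $\mathcal N_A(\gamma(t))\perp\gamma'(t)$ for all but finitely many $t$. Indeed, $A$ has a finite Whitney stratification [9], limiting normals are orthogonal to its strata [6], and $\gamma$ is piecewise a $C^1$ curve in a single stratum.

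**(D3)** Let $v\colon A\times V\to\mathbb R$ be bounded and definable, and let each $v(\cdot,y)$ be continuous. Then $V$ has a finite partition into definable sets $D$ such that $v$ is continuous on $A\times D$ [8, Chapter 6, §2].

**(D4)** Let $\theta>1$. Every bounded definable set has a finite partition into definable sets $D$ in which any two points $y,y'$ are joined by a curve in $D$ of length at most $\theta\|y-y'\|$. See [17, Section 1], and [16] for the subanalytic case.

### 2.4 Limits of feasible sets

We call $Z\subset\mathbb R^n$ a *limit set at* $\bar y$ if $S(y_k)\to Z$ in the Painlevé–Kuratowski sense for some sequence $y_k\to\bar y$. Such a set is a closed, possibly empty, subset of $S(\bar y)$. The set $S(\bar y)$ is itself a limit set. Every sequence of sets has a convergent subsequence, and set convergence is equivalent to pointwise convergence of the distance functions [23, 4.7, 4.18].

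The penalization argument behind [18, Theorems 3.2 and 3.16] extends from $M$ to all limit sets.

**Lemma 2.1.** *Every limit set $Z$ at $\bar y$ satisfies $\mathcal N_Z(p)\subset\mathcal M^\sharp(p,\bar y)$ for all $p\in Z$.*

*Proof.* Since $\mathcal M^\sharp$ is cone-valued with closed graph, it suffices to show $a-p\in\mathcal M^\sharp(p,\bar y)$ whenever $\Pi(a,Z)=\{p\}$. Let $S(y_k)\to Z$ with $y_k\to\bar y$. We may assume $S(y_k)\ne\varnothing$.

For fixed $k$ and $j\in\mathbb N$, let $(x_j,w_j)$ minimize $\frac12\|x-a\|^2+\frac j2\|w-y_k\|^2$ over $\operatorname{gph}\Phi$. The minimal value is at most $\frac12\operatorname{dist}^2(a,S(y_k))$. Thus, $w_j\to y_k$, and $\{x_j\}$ has an accumulation point $p_k\in\Pi(a,S(y_k))$. Fermat's rule gives $a-x_j\in\mathcal M(x_j,w_j)$, so $a-p_k\in\mathcal M^\sharp(p_k,y_k)$.

We have $\|a-p_k\|\to\operatorname{dist}(a,Z)$, and the accumulation points of $\{p_k\}$ lie in $Z$. Therefore $p_k\to p$, and the claim follows. ∎

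## 3 An open mapping theorem for geometric constraints

Throughout this section, let $\Phi(x):=G(x)-K$, where $G\colon\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $K$ is closed and convex. This covers nonlinear, second-order cone, and semidefinite constraints. Definability is not assumed. We have

$$\mathcal M(x,y)=G'(x)^\top\mathcal N_K(G(x)-y).$$

For $p\in M$, the cone $\mathcal M(p,0)$ is convex and satisfies $\mathcal T_M(p)\subset\mathcal M(p,0)^\circ$. It is closed if $p$ is AM-regular.

The residual $\rho(x):=\frac12\operatorname{dist}^2(G(x),K)$ is of class $C^1$ and vanishes exactly on $M$. With the continuous function $y(x):=G(x)-\Pi(G(x),K)$, which also vanishes on $M$, we obtain

$$\nabla\rho(x)=G'(x)^\top y(x)\in\mathcal M(x,y(x)).\tag{3.1}$$

### 3.1 A rigidity property of the feasible set

The next result is the core of this section. Its proof transports short segments by flows along which $\rho$ almost does not increase.

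**Proposition 3.1.** *Let $U$ be open, and let all points of $M\cap U$ be AM-regular. Let $Z\subset M\cap U$ be closed in $U$ with $\mathcal N_Z(x)\subset\mathcal M(x,0)$ for all $x\in Z$. Then $Z$ is open in $M$.*

*Proof.* Suppose that $Y:=Z\cap\operatorname{cl}(M\setminus Z)$ is nonempty. We will use the following observation several times.

$(*)$ A connected subset of $M\cap U$ which meets both $Z$ and $\operatorname{cl}(M\setminus Z)$ meets $Y$.

Indeed, such a set is covered by its intersections with $Z$ and $\operatorname{cl}(M\setminus Z)$, and both are relatively closed.

*Step 1: choice of a point in $Y$.* We use the Baire category argument from Choquet's theorem on contingent and paratingent cones, cf. [4, Section 4.5]. Let $\mathcal Q$ be the countable family consisting of $\{0\}$ and all cones generated by finite unions of closed rational balls not containing the origin. These cones are closed. For $Q\in\mathcal Q$ and $j\in\mathbb N$, the set

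$$Y_{Q,j}:=\{p'\in Y\mid x-p'\in Q\text{ for all }x\in M\text{ with }\|x-p'\|<1/j\}$$

is closed in $Y$, so its boundary relative to $Y$ is nowhere dense in $Y$. Since $Y$ is locally compact, some $p\in Y$ lies in none of these boundaries. Put $L:=\mathcal M(p,0)^\circ$.

We claim that for every $\varepsilon\in(0,1)$, there is a ball $O=\mathbb B_r(p)\subset U$ such that

$$\operatorname{dist}(x-p',L)\le\varepsilon\|x-p'\|\qquad\text{for all }x\in M\cap O,\ p'\in Y\cap O,\tag{3.2}$$

$$\operatorname{dist}(g,\mathcal M(p,0))\le\varepsilon\|g\|\qquad\text{for all }g\in\nabla\rho(O)\cup\bigcup_{x\in Z\cap O}\mathcal N_Z(x).\tag{3.3}$$

By compactness of the unit sphere, there is $Q\in\mathcal Q$ with $L\setminus\{0\}\subset\operatorname{int}Q$ and $\operatorname{dist}(u,L)\le\varepsilon\|u\|$ for all $u\in Q$. Since $\mathcal T_M(p)\subset L$, we have $p\in Y_{Q,j}$ for some $j$. By the choice of $p$, this set is a neighborhood of $p$ in $Y$. This proves (3.2) for small $r$.

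If (3.3) failed for arbitrarily small $r$, then normalization, (3.1), and the assumption on $Z$ would give a vector in $\mathcal M^\sharp(p,0)\setminus\mathcal M(p,0)$. This contradicts AM-regularity and proves the claim.

*Step 2: the case where $L$ is not a subspace.* Choose a unit vector $d\in L$ with $-d\notin L$. Fix $\varepsilon\in(0,\frac14]$ so small that $\operatorname{dist}(-u,L)>\varepsilon\|u\|$ for all $u\in\mathbb B_{2\varepsilon}(d)$, and take $O$ from Step 1. Then (3.2) yields

$$\bigl(x+t\,\mathbb B_{2\varepsilon}(d)\bigr)\cap Y\cap O=\varnothing\qquad\text{for all }x\in M\cap O,\ t>0.\tag{3.4}$$

On $O$, the gradient $g=\nabla\rho(x)$ satisfies $\langle g,d\rangle\le\varepsilon\|g\|$ by (3.3). For $\eta>0$, the continuous vector field

$$X:=d-\frac{\max\{\langle g,d\rangle,0\}}{\|g\|^2+\eta^2}\,g$$

therefore satisfies $\|X-d\|\le\varepsilon$ and $\langle g,X\rangle\le\eta/2$. Uniform approximation gives a polynomial field $X_\eta$ with $X_\eta\in\mathbb B_{2\varepsilon}(d)$ and $\langle\nabla\rho,X_\eta\rangle\le\eta$ on $O$.

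Let $\varphi^t_\eta$ be its flow, and put $T:=r/4$. For $x\in\mathbb B_{r/2}(p)$ and $t\in[0,T]$, the trajectory stays in $O$, and

$$\varphi^t_\eta(x)\in x+t\,\mathbb B_{2\varepsilon}(d),\qquad\rho(\varphi^t_\eta(x))\le\rho(x)+\eta t.\tag{3.5}$$

Suppose additionally that $x\in M\setminus Y$. The trajectories from $x$ are equi-Lipschitz. By (3.4) and (3.5), each of their uniform limits as $\eta\downarrow0$ is a curve in $M\cap O$ which avoids $Y$. By $(*)$, every accumulation point of $\varphi^T_\eta(x)$ therefore lies in $Z$ if $x\in Z$, and in $M\setminus Z$ otherwise.

We have $d\in\mathcal N_Z(p)^\circ\subset\mathcal T_Z(p)$. Hence, there are points $z_k=p+t_ku_k\in Z$ with $t_k\downarrow0$ and $u_k\to d$. By (3.4), $z_k\notin Y$ for large $k$. Choose also $q_k\in M\setminus Z$ with $q_k\to p$. By the preceding paragraph, we can select $\eta_k\downarrow0$ such that

$$\operatorname{dist}(\varphi^T_{\eta_k}(z_k),Z\cap O)\to0,\qquad\operatorname{dist}(\varphi^T_{\eta_k}(q_k),M\setminus Z)\to0.$$

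A subsequence of the compact connected sets $\varphi^T_{\eta_k}([z_k,q_k])$ converges in the Hausdorff metric to a connected set $A\subset O$. By (3.5), $A\subset M\cap(p+T\,\mathbb B_{2\varepsilon}(d))$. Since $A$ meets $Z$ and $\operatorname{cl}(M\setminus Z)$, it meets $Y$. This contradicts (3.4).

*Step 3: the case where $L$ is a subspace.* Now $\mathcal M(p,0)=L^\perp$. Let $P$ and $P^\perp$ be the orthogonal projectors onto $L$ and $L^\perp$. Take $O$ from Step 1 with $\varepsilon=\frac14$. Then (3.2) implies

$$x\in M\cap O,\quad p'\in Y\cap O,\quad Px=Pp'\qquad\Longrightarrow\qquad x=p'.\tag{3.6}$$

Fix $q\in M\setminus Z$ with $\|q-p\|\le r/5$. We first find $z\in Z$ with $Pz=Pq$. Let $z$ minimize $\|P(x-q)\|+\frac12\|x-p\|$ over the compact set $Z\cap O$. Comparison with $p$ gives $\|z-p\|\le2\|q-p\|<r$. If $Pz\ne Pq$, then Fermat's rule provides a normal $g=-e-b\in\mathcal N_Z(z)$ with $e\in L$, $\|e\|=1$, and $\|b\|\le\frac12$. It satisfies $\|Pg\|\ge\frac12\ge\frac13\|g\|$, contrary to (3.3). Thus, $Pz=Pq$.

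Put $d:=P(p-q)$, which is nonzero by (3.6). For $g=\nabla\rho(x)$ with $x\in O$, (3.3) gives $\|Pg\|\le\frac12\|P^\perp g\|$. For $\eta>0$, the continuous field

$$w:=-\frac{\langle g,d\rangle}{\|P^\perp g\|^2+\eta^2}\,P^\perp g$$

consequently satisfies $\|w\|\le\|d\|/2$ and $|\langle g,d+w\rangle|\le\eta\|d\|/4$. Approximate it by a polynomial field $w_\eta$ with values in $L^\perp$ such that

$$\|w_\eta\|\le\|d\|,\qquad|\langle\nabla\rho,d+w_\eta\rangle|\le\eta\|d\|\qquad\text{on }O.$$

Let $\psi_\eta$ be the time-one map of $d+w_\eta$. The trajectories from $q$ and $z$ stay in $O$. Their endpoints satisfy $P\psi_\eta(q)=P\psi_\eta(z)=Pp$, and $\rho\le\eta\|d\|$ holds at both. By (3.6), both endpoints converge to $p$ as $\eta\downarrow0$.

For small $\eta$, we can therefore flow the segment $[\psi_\eta(q),\psi_\eta(z)]$ backward for one unit of time without leaving $O$. The result is a compact connected set $A_\eta\subset\{x\in O\mid Px=Pq\}$ which contains $q$ and $z$. Moreover, $\max_{A_\eta}\rho\to0$.

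A Hausdorff limit of these sets is a connected subset of $M\cap O$ containing $q$ and $z$. By $(*)$, it contains some $p'\in Y$, and $Pp'=Pq$. Now (3.6) gives $q=p'\in Z$, a contradiction. ∎

The proposition also prevents connected components of the feasible set from accumulating.

**Lemma 3.2.** *Let $U$ be open, and let all points of $M\cap U$ be AM-regular. Then the connected components of $M\cap U$ are open in $M$.*

*Proof.* Fix $\bar x\in M\cap U$. Let $Z$ be the intersection of all relatively open and closed subsets of $M\cap U$ which contain $\bar x$. By the Lindelöf property, $Z$ is the intersection of a decreasing sequence $\{Z_j\}$ of such sets.

Let $g$ be a proximal normal to $Z$ at $p$, and let $O\subset U$ be a closed ball around $p$. For small $\tau>0$, the point $a:=p+\tau g$ satisfies $\Pi(a,Z\cap O)=\{p\}$. Any points $p_j\in\Pi(a,Z_j\cap O)$ then converge to $p$. For large $j$, the set $Z_j\cap O$ agrees with $M$ near $p_j$. Lemma 2.1 gives $a-p_j\in\mathcal M^\sharp(p_j,0)$, and hence $g\in\mathcal M^\sharp(p,0)$.

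Passing to limiting normals, we find $\mathcal N_Z(p)\subset\mathcal M(p,0)$ for all $p\in Z$. By Proposition 3.1, $Z$ is open in $M$. It is thus the smallest open and closed subset of $M\cap U$ containing $\bar x$. Therefore, it is the connected component of $\bar x$. ∎

### 3.2 Openness relative to the local image

We can now describe all limits of the perturbed feasible sets.

**Theorem 3.3.** *Let $U$ be open, and let all points of $M\cap U$ be AM-regular.*

*(a) For every limit set $Z$ at $0$, the set $Z\cap U$ is a union of connected components of $M\cap U$.*

*(b) For each $\bar x\in M\cap U$, there is $r>0$ with the following property. For every $\varepsilon>0$, there is $\delta>0$ such that*

$$M\cap\mathbb B_r(\bar x)\subset S(y)+\varepsilon\mathbb B\qquad\text{for all }y\in\Phi(\mathbb B_r(\bar x))\cap\delta\mathbb B.$$

*In particular, $\Phi(\mathbb B_r(\bar x))\cap\delta\mathbb B\subset\Phi(\mathbb B_\varepsilon(\bar x))$.*

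*Proof.* (a) By Lemma 2.1 and Proposition 3.1, $Z\cap U$ is open and closed in $M\cap U$.

(b) Using Lemma 3.2, choose $r$ such that $\mathbb B_r(\bar x)\subset U$ and $M\cap\mathbb B_r(\bar x)$ lies in one component of $M\cap U$. Suppose that the assertion fails for some $\varepsilon$. Then there are $y_k\to0$ and $a_k\in M\cap\mathbb B_r(\bar x)$ with

$$S(y_k)\cap\mathbb B_r(\bar x)\ne\varnothing,\qquad\operatorname{dist}(a_k,S(y_k))>\varepsilon.$$

Along a subsequence, $a_k\to a$ and $S(y_k)\to Z$. The set $Z$ meets $M\cap\mathbb B_r(\bar x)$, so it contains this set by (a). This contradicts $\operatorname{dist}(a,Z)\ge\varepsilon$. ∎

For affine $G$, the theorem has a converse. It identifies exactly what AM-regularity adds to the pre-image rule of [18, Theorem 3.16].

**Corollary 3.4.** *Let $G$ be affine. All feasible points are AM-regular if and only if $\mathcal N_M(x)\subset\mathcal M(x,0)$ holds for all $x\in M$ and $M$ is the only nonempty limit set at $0$.*

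*Proof.* Necessity follows from Lemma 2.1 and Theorem 3.3, since $M$ is convex. For sufficiency, let $x_k^*\in\mathcal M(x_k,y_k)$ and $(x_k,y_k,x_k^*)\to(\bar x,0,x^*)$. Each $x_k^*$ is normal to the convex set $S(y_k)$ at $x_k$. Every subsequential limit of these sets contains $\bar x$, so $S(y_k)\to M$. Passing to the limit in the normal cone inequality gives $x^*\in\mathcal N_M(\bar x)\subset\mathcal M(\bar x,0)$. ∎

Our first example shows that Theorem 3.3 reaches beyond all conditions which imply an error bound.

**Example 3.5.** Let $G(x):=(x_2(x_1^4+x_2^2),\,x_2-x_1^2)$ and $K:=\mathbb R^2_-$. Then $M=\mathbb R\times\mathbb R_-$. At feasible points other than the origin, the active gradients are linearly independent, so these points are AM-regular.

At any $x$, both gradients lie in the convex cone $\{g\mid g_2\ge0,\ |g_1|\le2|x_1|g_2\}$. Since $\mathcal M(0,0)=\{0\}\times\mathbb R_+$, the origin is AM-regular as well. However, the point $(t,t^2)$ has distance $t^2$ from $M$ and residual $2t^6$. Thus, $\Phi$ is not metrically subregular at the origin.

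AM-regularity at a single point is not enough, even in combination with an error bound.

**Example 3.6.** Let $G(x):=(x_1,x_2,x_1x_2^2)$ and $K:=\mathbb R_-\times\{0\}\times\mathbb R_-$. Then $M=\mathbb R_-\times\{0\}$, and $\operatorname{dist}(x,M)\le\operatorname{dist}(G(x),K)$ holds everywhere. The origin is AM-regular because $\mathcal M(x,y)\subset\mathbb R_+\times\mathbb R=\mathcal M(0,0)$. For $c,t>0$, we have

$$S(0,t,-ct^2)=(-\infty,-c]\times\{t\}.$$

Hence, there is a continuum of limit sets, and both conclusions of Theorem 3.3 fail near the origin.

Convexity of $K$ cannot be omitted either.

**Example 3.7.** Let $G(x):=(x,0)$ and $K:=\{z\in\mathbb R^2_+\mid z_1z_2=0\}$. The mapping $\Phi$ is polyhedral and hence AM-regular everywhere. Here, $M=\mathbb R_+$, while $S(0,-t)=\{0\}$ for all $t>0$.

## 4 Definable feasibility mappings

We return to a general mapping $\Phi$ with closed graph.

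### 4.1 Asymptotic regularity and piecewise continuity

In Example 3.7, a part of the feasible set is lost under perturbation. For definable mappings, AM-regularity allows this to happen in only finitely many ways.

**Theorem 4.1.** *Let $\Phi$ be definable, and let $U$ be open and definable. Suppose that $\Phi$ is AM-regular at $(x,\bar y)$ for all $x\in S(\bar y)\cap U$. Then there are only finitely many sets $Z\cap U$ with $Z$ a limit set at $\bar y$.*

*Proof.* For $a\in U$, put

$$R(a):=\{\|a-x\|\mid x\in S(\bar y),\ a-x\in\mathcal M(x,\bar y)\}.$$

We claim that this definable set is finite. Otherwise, it contains an interval of positive numbers. Definable choice then yields a curve with $\|a-x(t)\|=t$ and $a-x(t)\in\mathcal M(x(t),\bar y)$. Applying (D2) to $(x(t),\bar y)$ gives $\langle a-x(t),x'(t)\rangle=0$ for all but finitely many $t$. Differentiation of $\|a-x(t)\|^2=t^2$ shows that this product equals $-t$, a contradiction.

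Let $b(a):=\min\{1,\operatorname{dist}(a,\mathbb R^n\setminus U)\}$. For a limit set $Z$, consider the continuous function $v_Z:=\min\{\operatorname{dist}(\cdot,Z),b\}$ on $U$. If $v_Z(a)<b(a)$, then the nearest points to $a$ in $Z$ lie in $U$. Lemma 2.1 and AM-regularity then give $v_Z(a)\in R(a)$. Thus, the graph of $v_Z$ lies in

$$E:=\{(a,t)\mid a\in U,\ t\in R(a)\cup\{b(a)\}\}.$$

This set is definable, has finite fibers, and does not depend on $Z$.

By cell decomposition, $U$ splits into finitely many connected cells over each of which $E$ is a finite disjoint union of graphs of continuous functions. On each cell, $v_Z$ must coincide with one of these functions. Hence, there are only finitely many functions $v_Z$. The claim follows because $Z\cap U$ is the zero set of $v_Z$. ∎

For the next two theorems, we fix $(\bar x,\bar y)\in\operatorname{gph}\Phi$. Given $r>0$, we use the function

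$$v(a,y):=\min\{\operatorname{dist}(a,S(y)),r\},\qquad a\in A:=\mathbb B_r(\bar x),\quad y\in\mathbb B_r(\bar y).\tag{4.1}$$

It is bounded and $1$-Lipschitz in $a$, and it is definable if $\Phi$ is.

**Theorem 4.2.** *Let $\Phi$ be definable and AM-regular at all points of its graph near $(\bar x,\bar y)$. Then there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$, a finite partition $V=D_1\cup\dots\cup D_s$, and a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that*

$$S(y)\cap U\subset S(y')+\omega(\|y-y'\|)\,\mathbb B\qquad\text{for all }y,y'\in D_i,\ i=1,\dots,s.\tag{4.2}$$

*If $\Phi$ is semialgebraic, one can take $\omega(t)=ct^\alpha$ with $c,\alpha>0$.*

*Proof.* Choose $r$ such that AM-regularity holds at all graph points in $\mathbb B_{2r}(\bar x)\times\mathbb B_r(\bar y)$. Define $\Psi(y):=v(\cdot,y)\in C(A)$. The image of $\Psi$ is relatively compact by the Arzelà–Ascoli theorem.

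Every cluster point of $\Psi$ at $y\in\mathbb B_r(\bar y)$ has the form $\min\{\operatorname{dist}(\cdot,Z),r\}$ for a limit set $Z$ at $y$. This function depends only on $Z\cap\operatorname{int}\mathbb B_{2r}(\bar x)$. By Theorem 4.1, $\Psi$ has finitely many cluster points at each $y$.

Triangulate $\mathbb B_r(\bar y)$ compatibly with the partition from (D3). Let $D_i$ be the images of the open simplices. Then $\Psi$ is continuous on each $D_i$. Every $y\in\operatorname{cl}D_i$ has arbitrarily small neighborhoods whose intersections with $D_i$ are connected. The cluster set of $\Psi|_{D_i}$ at $y$ is therefore a decreasing intersection of nonempty compact connected sets. Being connected and finite, it is a singleton.

It follows that $\Psi|_{D_i}$ extends continuously to $\operatorname{cl}D_i$ and is uniformly continuous. Hence, the definable function

$$\omega(t):=\max_i\,\sup\{|v(a,y)-v(a,y')|\mid a\in A,\ y,y'\in D_i,\ \|y-y'\|\le t\}$$

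tends to zero as $t\downarrow0$. In the semialgebraic case, it is bounded by some $ct^\alpha$ near zero.

Restrict the partition to a ball $V$ around $\bar y$ with $\omega(\operatorname{diam}V)<r$, and put $U:=A$. For $y,y'$ in the same piece and $a\in S(y)\cap U$, we have $v(a,y)=0$. Thus, $v(a,y')\le\omega(\|y-y'\|)<r$, which proves (4.2). ∎

### 4.2 The closed range theorem

We now determine when $\omega$ can be chosen linear. The answer is a quantitative form of the bounded multiplier condition from [18, Lemma 3.11].

**Definition 4.3.** For $\kappa>0$, we consider the following properties at $(\bar x,\bar y)$.

- $(\mathrm{CR}_\kappa)$, the *closed range condition*: for all $(x,y)\in\operatorname{gph}\Phi$ near $(\bar x,\bar y)$ and all $x^*\in\mathcal M(x,y)$, there is $\lambda$ with $x^*\in D^*\Phi(x,y)(\lambda)$ and $\|\lambda\|\le\kappa\|x^*\|$.
- $(\mathrm{SR}_\kappa)$, *subregularity around the point*: $\operatorname{subreg}\Phi(x,y)\le\kappa$ for all $(x,y)\in\operatorname{gph}\Phi$ near $(\bar x,\bar y)$.
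- $(\mathrm{PA}_\kappa)$, the *piecewise Aubin property* of $S$: (4.2) holds with $\omega(t)=\kappa t$ for some neighborhoods $U,V$ and some finite partition of $V$.

**Theorem 4.4.** *Let $\Phi$ have a closed graph, and fix $(\bar x,\bar y)\in\operatorname{gph}\Phi$.*

*(a) We have $(\mathrm{PA}_\kappa)\Rightarrow(\mathrm{SR}_\kappa)\Rightarrow(\mathrm{CR}_\kappa)$. The last condition implies AM-regularity at all nearby points of the graph.*

*(b) If $\Phi$ is definable, then $(\mathrm{CR}_\kappa)$ implies $(\mathrm{PA}_{\kappa'})$ for every $\kappa'>\kappa$.*

*Consequently, for definable mappings, the three properties have the same infimal constant, and (1.1) holds in $[0,\infty]$.*

*Proof.* (a) Assume $(\mathrm{PA}_\kappa)$. Since the graph is closed, (4.2) extends to $y\in D_i$ and $y'\in\operatorname{cl}D_i$. Fix a graph point $(x_0,y_0)\in\operatorname{int}(U\times V)$. For some $\delta>0$, every $y\in\mathbb B_\delta(y_0)$ lies in a piece whose closure contains $y_0$.

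Let $x\in U\cap\mathbb B_{\kappa\delta}(x_0)$ and $y\in\Phi(x)$. Then $\operatorname{dist}(x,S(y_0))\le\kappa\|y-y_0\|$. This follows from (4.2) if $\|y-y_0\|\le\delta$, and from $x_0\in S(y_0)$ otherwise. Thus, $(\mathrm{SR}_\kappa)$ holds.

Next, assume $(\mathrm{SR}_\kappa)$ on an open neighborhood $W$. We use the standard exact penalty argument. Let $(x^*,-\mu)$ be a regular normal to the graph at $(x_0,y_0)\in W$. Then $x^*\in\widehat{\mathcal N}_{S(y_0)}(x_0)$. For $\varepsilon>0$, the point $x_0$ locally minimizes

$$h(x):=-\langle x^*,x\rangle+\varepsilon\|x-x_0\|$$

on $S(y_0)$, and $h$ has Lipschitz constant $\|x^*\|+\varepsilon$. By subregularity, $(x_0,y_0)$ locally minimizes

$$h(x)+(\|x^*\|+\varepsilon)(\kappa+\varepsilon)\|y-y_0\|$$

on the graph. Applying Fermat's rule and letting $\varepsilon\downarrow0$, we find $\lambda$ with $x^*\in D^*\Phi(x_0,y_0)(\lambda)$ and $\|\lambda\|\le\kappa\|x^*\|$. A limiting normal is a limit of regular normals, and the multipliers just constructed remain bounded along such a sequence. Passing to the limit gives $(\mathrm{CR}_\kappa)$.

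Finally, under $(\mathrm{CR}_\kappa)$, a convergent sequence $x_k^*\in\mathcal M(x_k,y_k)$ based near $(\bar x,\bar y)$ admits bounded multipliers. Closedness of the graph of the normal cone mapping yields AM-regularity, as in [18, Lemma 3.11].

(b) Let $(\mathrm{CR}_\kappa)$ hold on an open set containing $\mathbb B_{2r}(\bar x)\times\mathbb B_r(\bar y)$, and consider $v$ from (4.1).

*Step 1: an estimate along curves.* Fix $a\in A$ and a definable curve $y(\cdot)$ in $\mathbb B_r(\bar y)$. We claim that

$$\Bigl|\frac{d}{dt}v(a,y(t))\Bigr|\le\kappa\|y'(t)\|\tag{4.3}$$

for all but finitely many $t$. Up to finitely many points, the parameter range splits into finitely many intervals on which $v(a,y(t))$ equals $0$, equals $r$, or lies strictly between them. Only the last case needs an argument.

On such an interval, choose $x(t)\in\Pi(a,S(y(t)))$ definably. Then $x(t)\in\mathbb B_{2r}(\bar x)$. The unit vector $e(t):=(a-x(t))/\|a-x(t)\|$ is normal to $S(y(t))$ at $x(t)$. By Lemma 2.1 and (a), it belongs to $\mathcal M(x(t),y(t))$. Hence, there is $\lambda(t)$ with

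$$(e(t),-\lambda(t))\in\mathcal N_{\operatorname{gph}\Phi}(x(t),y(t)),\qquad\|\lambda(t)\|\le\kappa.$$

By (D2), for all but finitely many $t$,

$$\frac d{dt}\|a-x(t)\|=-\langle e(t),x'(t)\rangle=-\langle\lambda(t),y'(t)\rangle.$$

This proves (4.3).

*Step 2: integration.* Put $\theta:=\kappa'/\kappa$. Partition $\mathbb B_r(\bar y)$ according to (D3), and refine the partition according to (D4). It does not depend on $a$. Let $D$ be one of its pieces, and fix $a\in A$ and $y\in D$. We claim that for each $\ell>\kappa$,

$$|v(a,\tilde y)-v(a,y)|\le\ell\|\tilde y-y\|\qquad\text{for all }\tilde y\in D\text{ near }y.\tag{4.4}$$

Otherwise, curve selection provides a definable curve $y(t)\to y$ in $D\setminus\{y\}$ along which (4.4) fails. Since $v(a,\cdot)$ is continuous on $D$, we can integrate (4.3). By (D1), this gives

$$|v(a,y(t))-v(a,y)|\le\kappa(1+o(1))\|y(t)-y\|,$$

a contradiction.

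Let $\gamma$ be a rectifiable curve in $D$, parametrized by arc length. By (4.4), all Dini derivatives of $v(a,\gamma(\cdot))$ are bounded by $\kappa$ in absolute value. This function is therefore $\kappa$-Lipschitz. Using (D4), we obtain

$$|v(a,y)-v(a,y')|\le\kappa'\|y-y'\|\qquad\text{for all }a\in A,\ y,y'\in D.$$

Restrict the partition to a ball $V$ around $\bar y$ with $\kappa'\operatorname{diam}V<r$. For $y,y'$ in the same piece and $a\in S(y)\cap A$, the last estimate gives $\operatorname{dist}(a,S(y'))\le\kappa'\|y-y'\|$. This is $(\mathrm{PA}_{\kappa'})$ with $U:=A$. ∎

Metrically regular mappings satisfy $(\mathrm{PA}_\kappa)$ for some $\kappa$ with a single piece. For polyhedral mappings, $S$ is a finite union of mappings which are Lipschitz continuous on their domains. This is the mechanism behind Robinson's theorem [22], and it gives $(\mathrm{PA}_\kappa)$ as well. Part (a) thus contains both [18, Theorem 3.10] and [18, Theorem 3.12]. Part (b) shows that piecewise Lipschitz behavior is the only possible source of subregularity around a point in the definable setting.

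The theorem also covers natural mappings outside these two classes.

**Example 4.5.** Let $\Phi$ assign to a symmetric matrix of order at least two its vector of decreasingly ordered eigenvalues, and use the Frobenius norm. This mapping is not polyhedral, and it is not metrically regular at matrices with a multiple eigenvalue. Changing the eigenvalues while keeping the eigenvectors fixed shows $(\mathrm{PA}_1)$, the pieces being the cone of ordered vectors and its complement. Hence, $\Phi$ satisfies $(\mathrm{CR}_1)$ and is AM-regular everywhere.

The next example marks the limits of Theorem 4.4.

**Example 4.6.**

(a) Bounded multipliers cannot be replaced by AM-regularity. The mapping from [18, Example 3.15] has $S(y)=(-\infty,\sqrt{\max\{y,0\}}\,]$. It is AM-regular at the origin, and it is metrically regular or locally polyhedral at all other graph points. Theorem 4.2 applies, but no exponent above $1/2$ is possible.

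(b) Boundedness of the moduli in $(\mathrm{SR}_\kappa)$ is needed. The mapping $x\mapsto(x_1,x_1x_2)$ is metrically subregular at every point of its graph. For $x_1\ne0$, however, the multiplier belonging to $x^*=(0,1)$ has norm at least $1/|x_1|$.

(c) Definability cannot be dropped. Let $\operatorname{gph}\Phi:=\{(0,0)\}\cup\{(1/k,1/k^2)\mid k\in\mathbb N\}$. All limiting normal cones to this set equal $\mathbb R^2$, so $(\mathrm{CR}_\kappa)$ holds for every $\kappa>0$. Yet $\Phi$ is not metrically subregular at the origin.

Figure 1 collects the relations obtained in this section.

$$\begin{array}{c}\text{metric regularity or polyhedrality}\\ \Downarrow\\ \text{closed range condition}\iff\text{subregularity around the point}\iff\text{piecewise Aubin property}\\ \Downarrow\\ \text{AM-regularity at all nearby graph points}\\ \Downarrow\\ \text{piecewise uniform continuity (4.2)}\end{array}$$

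*Figure 1: Local properties of a definable mapping with closed graph and of its inverse.*

## 5 Applications

### 5.1 Stability of minimizers and optimal values

Let $\vartheta(y):=\inf\{f(x)\mid x\in S(y)\}$ be the optimal value of (P$(y)$). The objective is only assumed to be continuous.

**Corollary 5.1.**

*(a) In the setting of Theorem 3.3(b), let $\bar x$ be a strict local minimizer of (P$(0)$). If $y_k\to0$ and $y_k\in\Phi(\mathbb B_r(\bar x))$, then for large $k$, (P$(y_k)$) has local minimizers which converge to $\bar x$.*

*(b) Let $S$ be locally bounded at $0$, and let all feasible points be AM-regular. If $\Phi$ is as in Section 3 and $M$ is connected, then $\vartheta$ is continuous at $0$ relative to $\operatorname{dom}S$. If instead $\Phi$ is any definable mapping, then $\vartheta$ has only finitely many cluster values at $0$.*

*Proof.* (a) Choose $\varepsilon>0$ such that $\bar x$ is the unique minimizer of $f$ on $M\cap\mathbb B_\varepsilon(\bar x)$. By Theorem 3.3, $\operatorname{dist}(\bar x,S(y_k))\to0$. For large $k$, there are therefore minimizers $x_k$ of $f$ on $S(y_k)\cap\mathbb B_\varepsilon(\bar x)$, and $\limsup_kf(x_k)\le f(\bar x)$. Their accumulation points lie in $M\cap\mathbb B_\varepsilon(\bar x)$, so $x_k\to\bar x$. Eventually, $x_k$ is interior to the ball and hence a local minimizer.

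(b) Local boundedness gives $\vartheta(y_k)\to\inf_Zf$ whenever $y_k\to0$ and $S(y_k)\to Z$. Now apply Theorems 3.3 and 4.1 with $U=\mathbb R^n$. ∎

### 5.2 Intersections of nonconvex sets

The intersection rule in [18, Theorem 5.7] assumes outer semicontinuity of $(x,z)\mapsto\mathcal N_K(x)+\mathcal N_C(z)$. The quantitative version of this assumption has an exact metric meaning and an algorithmic consequence. Neither set needs to be Clarke regular.

**Corollary 5.2.** *Let $K,C\subset\mathbb R^n$ be closed and definable, and let $\bar x\in K\cap C$. The following statements are equivalent.*

*(a) There is $\kappa>0$ such that, for all $x\in K$ and $z\in C$ near $\bar x$, every $g\in\mathcal N_K(x)+\mathcal N_C(z)$ has a decomposition*
$$g=g_1+g_2,\qquad g_1\in\mathcal N_K(x),\quad g_2\in\mathcal N_C(z),\quad\|g_1\|+\|g_2\|\le\kappa\|g\|.$$

*(b) There are $\kappa,r>0$ such that, for all $a,b\in r\mathbb B$, the estimate*
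$$\operatorname{dist}(x,(K+a)\cap(C+b))\le\kappa\bigl(\operatorname{dist}(x,K+a)+\operatorname{dist}(x,C+b)\bigr)$$
*holds on a neighborhood of each point of $(K+a)\cap(C+b)\cap\mathbb B_r(\bar x)$.*

*Under either condition, alternating projections started near $\bar x$ converge R-linearly to a point of $K\cap C$.*

*Proof.* Put $\Phi(x):=(x-K)\times(x-C)$. Its coderivative at $(x,(a,b))$ maps $(g_1,g_2)\in\mathcal N_K(x-a)\times\mathcal N_C(x-b)$ to $g_1+g_2$ and is empty elsewhere. The equivalence is therefore an instance of Theorem 4.4.

By [10, Theorem 6.1], the convergence statement follows from *intrinsic transversality*. This means that there is $c>0$ such that

$$\max\{\operatorname{dist}(-u,\mathcal N_K(x)),\operatorname{dist}(u,\mathcal N_C(z))\}\ge c,\qquad u:=\frac{x-z}{\|x-z\|},$$

for all $x\in K\setminus C$ and $z\in C\setminus K$ near $\bar x$.

Suppose that this fails. Definable choice gives curves $x(t)\ne z(t)$ in $K$ and $C$ which tend to $\bar x$ as $t\downarrow0$, together with normals $n_1(t)\in\mathcal N_K(x(t))$ and $n_2(t)\in\mathcal N_C(z(t))$ satisfying $n_1+u\to0$ and $n_2-u\to0$. By (a), $n_1+n_2=g_1+g_2$ with normals $g_1,g_2\to0$ at the same points. By (D2), the vector

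$$\mu:=n_2-g_2=g_1-n_1$$

is orthogonal to both $z'$ and $x'$ for small $t$. However, $\mu-u\to0$, and (D1) gives $(x'-z')/\|x'-z'\|-u\to0$. This is a contradiction. ∎

## 6 Conclusions

AM-regularity acts as a constant rank condition for set-valued mappings. For smooth constraints with a convex right-hand side, its validity along the feasible set implies stability under all locally solvable perturbations, which an error bound does not ensure. For definable mappings, it restricts the perturbed feasible sets to finitely many limits. Its bounded multiplier version is equivalent to metric subregularity around the point, with the exact modulus (1.1). The independence of AM-regularity and metric subregularity observed in [18] thus disappears once both are required to hold with uniform constants.

Our results do not characterize metric subregularity at a single point. Two further questions remain open here. The first is whether Theorem 3.3 holds under the weaker decoupled regularity condition of [18, Section 4] when the abstract constraints are left unperturbed. The second is whether Theorem 4.4 extends to mappings $x\mapsto G(x)-K$ with definable $K$ and merely continuously differentiable $G$.

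## References

[1] R. Andreani, G. Haeser, M. L. Schuverdt, P. J. S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, *Math. Program.* 135 (2012), 255–273.

[2] R. Andreani, G. Haeser, M. L. Schuverdt, P. J. S. Silva, Two new weak constraint qualifications and applications, *SIAM J. Optim.* 22 (2012), 1109–1135.

[3] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* 26 (2016), 96–110.

[4] J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[5] M. Benko, P. Mehlitz, On the directional asymptotic approach in optimization theory, *Math. Program.* 209 (2025), 859–937.

[6] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007), 556–572.

[7] A. Daniilidis, C. H. J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, *J. London Math. Soc.* 83 (2011), 637–658.

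[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[10] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.* 15 (2015), 1637–1651.

[11] H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.* 508 (2022), 125895.

[12] J.-P. Henry, M. Merle, C. Sabbah, Sur la condition de Thom stricte pour un morphisme analytique complexe, *Ann. Sci. École Norm. Sup.* 17 (1984), 227–268.

[13] R. Janin, Directional derivative of the marginal function in nonlinear programming, *Math. Programming Stud.* 21 (1984), 110–126.

[14] X. Jia, C. Kanzow, P. Mehlitz, G. Wachsmuth, An augmented Lagrangian method for optimization problems with structured geometric constraints, *Math. Program.* 199 (2023), 1365–1415.

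[15] A. Y. Kruger, Error bounds and metric subregularity, *Optimization* 64 (2015), 49–79.

[16] K. Kurdyka, P. Orro, Distance géodésique sur un sous-analytique, *Rev. Mat. Univ. Complut. Madrid* 10 (1997), 173–182.

[17] K. Kurdyka, A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, *Adv. Stud. Pure Math.* 43 (2006), 137–177.

[18] P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, *J. Nonsmooth Anal. Optim.* 1 (2020), 6575.

[19] P. Mehlitz, L. I. Minchenko, R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization, *Set-Valued Var. Anal.* 30 (2022), 179–205.

[20] J. Peña, J. C. Vera, L. F. Zuluaga, New characterizations of Hoffman constants for systems of linear constraints, *Math. Program.* 187 (2021), 79–109.

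[21] S. M. Robinson, Stability theory for systems of inequalities, part II: differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976), 497–513.

[22] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981), 206–214.

[23] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[24] X. Y. Zheng, K. F. Ng, Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces, *SIAM J. Optim.* 18 (2007), 437–460.

[25] X. Y. Zheng, K. F. Ng, Calmness for L-subsmooth multifunctions in Banach spaces, *SIAM J. Optim.* 19 (2009), 1648–1673.
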